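\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\begin{document}
\title{Adaptive Mirror Descent for Constrained Online Optimization:
A Cauchy--Schwarz Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Cauchy--Schwarz Proof for Adaptive Mirror Descent}
\institute{}
\maketitle

\begin{abstract}
We study the online minimization of the mean of $N$ convex Lipschitz
functionals under a convex Lipschitz constraint. Titov, Stonyakin, Gasnikov
and Alkousa obtained an accuracy estimate for adaptive Mirror Descent on this
problem, and showed that the method makes $O(N)$ non-productive steps if the
regret is non-negative. We give a simpler proof of their theorem, for the same
method, with the same constant and for an arbitrary prox-structure. The usual
analysis creates two sums of error terms and estimates each separately. Here
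one application of the Cauchy--Schwarz inequality in the plane gives an
estimate that telescopes with no error terms.
\end{abstract}

\section{Introduction}

In online optimization the objective is revealed piece by piece, and each
decision is taken before the next piece is seen. Often the decisions must also
respect a constraint onto which it is expensive to project. This leads to the
problem
\begin{equation}\label{problem}
\frac1N\sum_{i=1}^N f_i(x)\to\min_{x\in Q},\qquad \text{s.t. } g(x)\le0,
\end{equation}
where $f_1,\dots,f_N$ and $g$ are convex and $M$-Lipschitz on a closed convex
set $Q$, and only one subgradient of each $f_i$ may be requested.

Titov, Stonyakin, Gasnikov and Alkousa \cite{TSGA} solve \eqref{problem} by
Mirror Descent \cite{NY,BT} with Polyak's switching rule \cite{Polyak}. A step
is \emph{productive} if the constraint holds up to $\varepsilon$, and then it
uses the next $f_i$. Otherwise it is \emph{non-productive} and uses $g$. Their
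main result, \cite[Theorem~2]{TSGA}, bounds the regret and the number of
non-productive steps for stepsizes that do not depend on $M$. These are the
scalar AdaGrad stepsizes \cite{DHS,MS}, which had been combined with switching
in \cite{BDGST}. Relatively strongly convex problems were treated later
in~\cite{Savchuk}.

The proof in \cite{TSGA} follows the standard analysis of these stepsizes
(see \cite{Orabona}). Starting from the optimality condition of the proximal
step, it goes through three stages:
\begin{enumerate}
\item[(i)] Young's inequality gives a one-step lemma with the error
$h_kM_k^2/2$, where $h_k$ is the stepsize and $M_k$ is the norm of the
subgradient.
\item[(ii)] The Bregman terms have weights $1/h_k$ and do not cancel. They are
summed by parts and bounded using the monotonicity of $h_k$.
\item[(iii)] The errors from (i) are summed by a separate lemma
\cite{ACG,DHS}, which says that
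$\sum_k M_k^2\big(\sum_{t\le k}M_t^2\big)^{-1/2}
\le2\big(\sum_kM_k^2\big)^{1/2}$.
\end{enumerate}
The most compact version known to us, the Euclidean one in
\cite[Appendix~E.2]{OW}, proves (iii) term by term and still estimates both
sums. We replace all three stages by the single chain \eqref{chain} below. The
idea is to regard the accumulated subgradient norm as the length of a plane
vector, whose coordinates are its previous value and $M_k$.

Ours is a potential argument, and such arguments are well established
\cite{BG,FRS}. The closest is that of Rodomanov et al.\
\cite[Sect.~3.1.2]{RKWAC}. They telescope a Euclidean potential of the same
shape as ours, for a different stepsize rule designed to balance two error
terms. Their comparison with AdaGrad \cite[Sect.~4.3]{RKWAC} uses Young's
inequality and a lemma on recurrences. The step we have not seen elsewhere is
the Cauchy--Schwarz estimate in \eqref{chain}, which keeps both error terms
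from arising.

Section~\ref{sec:basics} fixes the notation and describes the method.
Section~\ref{sec:const} recalls, for completeness, the classical argument for
a constant stepsize. The new proof is in Section~\ref{sec:adapt} and depends
only on Section~\ref{sec:basics}. Section~\ref{sec:neg} drops the assumption
on the sign of the regret, and Section~\ref{sec:ex} contains an example.

In short, this paper provides:
\begin{itemize}
\item a self-contained proof of \cite[Theorem~2]{TSGA} without stages
(i)--(iii), with an explicit constant in the $O(N)$ bound;
\item as a by-product, for a bounded Bregman divergence, the bound
$O(N^{3/2})$ on the number of non-productive steps when the regret is
negative, in place of $O(N^2)$ in \cite{TSGA}.
\end{itemize}

\section{Problem Statement and Mirror Descent Preliminaries}\label{sec:basics}

The set $Q$ lies in a finite-dimensional space with norm $\|\cdot\|$ and dual
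norm $\|\cdot\|_*$. A prox-structure is given by a continuously differentiable
function $d:Q\to\mathbb R$ with
$\langle\nabla d(x)-\nabla d(y),x-y\rangle\ge\|x-y\|^2$ on $Q$. Integration
along the segment $[x,y]$ shows that its Bregman divergence satisfies
\begin{equation}\label{strong}
V(x,y):=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge\tfrac12\|x-y\|^2 .
\end{equation}
Put $\mathrm{Mirr}_x(p)=\arg\min_{u\in Q}\{\langle p,u\rangle+V(x,u)\}$. If
$z=\mathrm{Mirr}_x(hp)$, then for all $u\in Q$
\begin{equation}\label{opt}
h\langle p,z-u\rangle\le\langle\nabla d(z)-\nabla d(x),u-z\rangle
=V(x,u)-V(z,u)-V(x,z).
\end{equation}
The inequality is the first-order optimality condition at $z$. The equality
(the three-point identity of \cite{CT}) follows by expanding the definition
of $V$.

Algorithm~\ref{alg} is the switching scheme of \cite{TSGA}, with the stepsizes
left to be specified. As in \cite{TSGA}, the Lipschitz assumption is used in
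the form $M_k:=\|p_k\|_*\le M$.

\begin{algorithm}[ht]
\caption{Online Mirror Descent with Switching}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon>0$, $N$, $\Theta_0>0$, $x^0\in Q$, a rule for $h_k$
\STATE $i:=1$, $k:=0$
\WHILE{$i\le N$}
\IF{$g(x^k)\le\varepsilon$}
\STATE take $p_k\in\partial f_i(x^k)$; \ $k(i):=k$; \ $i:=i+1$
\hfill (productive step)
\ELSE
\STATE take $p_k\in\partial g(x^k)$ \hfill (non-productive step)
\ENDIF
\STATE $x^{k+1}:=\mathrm{Mirr}_{x^k}(h_kp_k)$; \ $k:=k+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Let $N_J$ be the number of non-productive steps and $T=N+N_J$. Fix a solution
$x_*$ of \eqref{problem}. The regret is
\[
R=\sum_{i=1}^N\big(f_i(x^{k(i)})-f_i(x_*)\big).
\]
The statements in \cite{TSGA} write the value at $x_*$ as $\min_{x\in Q}$. The
proofs there take this minimum subject to $g(x)\le0$, as we do, and
Section~\ref{sec:ex} shows that it has to be read in this way.

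By convexity, $\langle p_k,x^k-x_*\rangle$ is at least $f_i(x^k)-f_i(x_*)$ on
a productive step, and at least $g(x^k)-g(x_*)>\varepsilon$ on a
non-productive one. Hence
\begin{equation}\label{lin}
R+\varepsilon N_J\le\sum_{k=0}^{T-1}\langle p_k,x^k-x_*\rangle .
\end{equation}

\section{The Non-Adaptive Method and Non-negative Regret}\label{sec:const}

Take $h_k=h=\varepsilon/M^2$, which gives Algorithm~1 of \cite{TSGA}. Assume
$V(x^0,x_*)\le\Theta_0^2$. This holds if $x^0$ minimizes $d$ on $Q$,
$d(x^0)=0$ and $d(x_*)\le\Theta_0^2$. By \eqref{strong},
\[
\langle p_k,x^k-x^{k+1}\rangle\le M\sqrt{2V(x^k,x^{k+1})}
\le\frac\varepsilon2+\frac{V(x^k,x^{k+1})}{h}.
\]
Add \eqref{opt} with $u=x_*$, divided by $h$, and sum over $k$. The result is
\begin{equation}\label{sumconst}
\sum_{k=0}^{T-1}\langle p_k,x^k-x_*\rangle
\le\frac{\varepsilon T}2+\frac{M^2\Theta_0^2}{\varepsilon}.
\end{equation}
Together with \eqref{lin}, this proves the following statement.

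\begin{theorem}[{\cite[Theorem~1]{TSGA}}]\label{thm1}
Let $V(x^0,x_*)\le\Theta_0^2$ and $h_k=\varepsilon/M^2$. After $N$ productive
steps of Algorithm~\ref{alg},
\[
\frac RN\le\delta:=\frac\varepsilon2+\frac{M^2\Theta_0^2}{\varepsilon N}
-\frac{\varepsilon N_J}{2N}.
\]
If $\varepsilon=C/\sqrt N$ and $R\ge0$, then
$N_J\le N\,(1+2M^2\Theta_0^2/C^2)$.
\end{theorem}

\section{The Adaptive Method and Non-negative Regret}\label{sec:adapt}

Algorithm~2 of \cite{TSGA} requires
\begin{equation}\label{diam}
V(x,y)\le\Theta_0^2\quad\text{for all }x,y\in Q,
\end{equation}
and uses the stepsizes
\begin{equation}\label{step}
h_k=\frac{\Theta_0}{S_{k+1}},\qquad\text{where}\quad S_0=0,\quad
S_{k+1}=\sqrt{S_k^2+M_k^2}.
\end{equation}
(If $S_{k+1}=0$, then $p_k=0$ and we put $x^{k+1}=x^k$.) Define
\[
W(x)=2\Theta_0-\frac{V(x,x_*)}{\Theta_0},\qquad\text{so that}\quad
\Theta_0\le W(x)\le2\Theta_0 .
\]

\begin{lemma}\label{lem}
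At every step,
$\ \langle p_k,x^k-x_*\rangle\le S_{k+1}W(x^{k+1})-S_kW(x^k)$.
\end{lemma}

\begin{proof}
If $S_{k+1}=0$, both sides vanish. Otherwise, with $x=x^k$ and $z=x^{k+1}$,
\begin{equation}\label{chain}
\begin{aligned}
S_kW(x)+\langle p_k,x-z\rangle
&\le S_{k+1}\sqrt{W(x)^2+\|x-z\|^2}\\
&\le S_{k+1}\big(W(x)+V(x,z)/\Theta_0\big)\\
&\le S_{k+1}W(z)-\langle p_k,z-x_*\rangle .
\end{aligned}
\end{equation}
The first line is the Cauchy--Schwarz inequality for the plane vectors
$(S_k,\|p_k\|_*)$ and $(W(x),\|x-z\|)$. The second follows by squaring, since
$\|x-z\|^2\le2V(x,z)$ and $W(x)\ge\Theta_0$. The third is \eqref{opt} with
$h=\Theta_0/S_{k+1}$ and $u=x_*$. \qed
\end{proof}

Summing over $k$ gives
\begin{equation}\label{sumadapt}
\sum_{k=0}^{T-1}\langle p_k,x^k-x_*\rangle\le S_TW(x^T)\le2\Theta_0S_T .
\end{equation}
By \eqref{lin}, $R+\varepsilon N_J\le2\Theta_0S_T$, which is the accuracy
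estimate. To count the steps, note that
\begin{equation}\label{count}
2\Theta_0S_T\le2M\Theta_0\sqrt T
\le\frac{\varepsilon T}2+\frac{2M^2\Theta_0^2}{\varepsilon}.
\end{equation}
Since $T=N+N_J$, the condition $R\ge0$ forces
$N_J\le N+4M^2\Theta_0^2/\varepsilon^2$. This completes the proof of the main
theorem.

\begin{theorem}[{\cite[Theorem~2]{TSGA}}]\label{thm2}
Assume \eqref{diam} and use the stepsizes \eqref{step}. After $N$ productive
steps of Algorithm~\ref{alg},
\[
\frac1N\sum_{i=1}^Nf_i(x^{k(i)})-\frac1N\sum_{i=1}^Nf_i(x_*)
\le\delta:=\frac{2\Theta_0}{N}
\Bigg(\sum_{k=0}^{N+N_J-1}M_k^2\Bigg)^{1/2}-\frac{\varepsilon N_J}{N}.
\]
If $\varepsilon=C/\sqrt N$ and the left-hand side is non-negative, then
\[
N_J\le N\Big(1+\frac{4M^2\Theta_0^2}{C^2}\Big)=O(N).
\]
\end{theorem}

\begin{remark}
In \cite{TSGA} the bounds on $N_J$ are stated under the additional condition
$\delta\le\varepsilon$. It is not needed.
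\end{remark}

\begin{remark}
For several constraints, $g=\max_m g_m$, Algorithm~3 of \cite{TSGA} makes a
non-productive step along a subgradient of any $g_m$ with
$g_m(x^k)>\varepsilon$. Then
$\langle p_k,x^k-x_*\rangle\ge g_m(x^k)-g_m(x_*)>\varepsilon$, so \eqref{lin}
still holds. Lemma~\ref{lem} is valid for arbitrary vectors $p_k$. Hence
Theorem~\ref{thm2} covers that method too, provided each $g_m$ is convex and
$M$-Lipschitz.
\end{remark}

\section{Regret of Arbitrary Sign}\label{sec:neg}

Assume \eqref{diam} and use either stepsize rule. The derivations of
\eqref{sumconst}, \eqref{sumadapt} and \eqref{count} apply to any initial part
of a run. Consider one with $j$ non-productive steps and at most $N$
productive ones. By \eqref{strong} and \eqref{diam}, each productive step has
$\langle p_k,x^k-x_*\rangle\ge-\sqrt2M\Theta_0$. Therefore
\[
\varepsilon j-\sqrt2M\Theta_0N
\le\frac{\varepsilon(N+j)}2+\frac{2M^2\Theta_0^2}{\varepsilon}.
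\]
This bounds $j$, and we obtain the following.

\begin{corollary}\label{cor}
Under \eqref{diam}, both methods stop. For $\varepsilon=C/\sqrt N$, whatever
the sign of the regret,
\[
N_J\le N\Big(1+\frac{4M^2\Theta_0^2}{C^2}\Big)
+\frac{2\sqrt2M\Theta_0}{C}\,N^{3/2}.
\]
\end{corollary}

\section{An Example}\label{sec:ex}

Let $Q=[0,1]$, $d(x)=x^2/2$, $x^0=0$, $M=\Theta_0=1$, $N>25$ and
$\varepsilon=1/\sqrt N$. Take
\[
f_i(x)=-x,\qquad g(x)=2\varepsilon x .
\]
Then $x_*=0$, and a step is productive exactly when $x^k\le1/2$.

The mean loss on productive steps is at least $-1/2$, so it exceeds the
minimum over all of $Q$, which is $-1$, by at least $1/2$. On the other hand,
$\delta\le3\varepsilon/2$ in Theorem~\ref{thm1}, and
$\delta\le5\varepsilon/2$ in Theorem~\ref{thm2} by \eqref{count}. Both numbers
are below $1/2$. So neither theorem would be true if the regret were measured
against the minimum taken without the constraint.

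Now consider the constant stepsize $h=\varepsilon$. A productive step adds
$\varepsilon$ to $x^k$, a non-productive step subtracts $2\varepsilon^2$, and
neither move leaves $[0,1]$. Thus
$\varepsilon N-2\varepsilon^2N_J=x^T\le1$, that is, $N_J\ge(N^{3/2}-N)/2$. For
the non-adaptive method the exponent in Corollary~\ref{cor} is therefore
exact.

\end{document}
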